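# Necessary and Sufficient Conditions for Cooperative Robust Output Regulation of Linear Multi-Agent Systems with Uncertain Constant Delays on a Known Digraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when cooperative output regulation can be made robust to the communication delays themselves. The followers are heterogeneous uncertain linear systems that are stabilizable, detectable and nonresonant with an exosystem whose eigenvalues are imaginary. They receive their own and their neighbors' delayed outputs, exchange controller states over a fixed known digraph, and have no common clock. The delays are constant and depend in a known affine way on a small unknown parameter. For an oscillating leader, a linear time-invariant solution exists if and only if an auxiliary digraph, defined by integer relations among the delays, has a spanning tree rooted at the leader. For a polynomial leader of degree $k$, the criterion is a moment condition of order $k$. For a nonconstant leader and uncertain input delays, nonlinear time-invariant laws succeed exactly under the condition of order one. When all edges share one unknown delay and each follower's own output is undelayed, we also find the exact delay margin of linear laws for an oscillating leader. It equals $2\pi/(\kappa\omega)$, where $\omega$ is the leader's highest frequency and $\kappa$ is determined by the lengths of walks in the digraph.

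## 1 INTRODUCTION

We study the tracking of a leader by $N$ uncertain linear followers

$$
\dot x_i(t)=\bar A_ix_i(t)+\bar B_iu_i(t-\bar h_i)+\bar E_iv(t),\qquad y_i(t)=\bar C_ix_i(t),\qquad i=1,\dots,N, \tag{1}
$$

with state $x_i\in\mathbb R^{n_i}$, input $u_i\in\mathbb R^{m_i}$, output $y_i\in\mathbb R^p$ and input delay $\bar h_i$. The leader is the exosystem

$$
\dot v(t)=Sv(t),\qquad y_0(t)=-Fv(t), \tag{2}
$$

and the tracking errors are $e_i=y_i-y_0$.

Information flows along a fixed known digraph $\bar{\mathcal G}$ on $\{0,\dots,N\}$, with no self-loops and no edges into the leader $0$. Let $\mathcal N_i$ be the set of nodes $j$ such that $(j,i)$ is an edge. Follower $i$ has a controller state $z_i$ of any finite dimension, and it receives

$$
y_j(t-\sigma_{ij}),\quad j\in\mathcal N_i\cup\{i\},\qquad\qquad z_j(t-\tau_{ij}),\quad j\in\mathcal N_i\setminus\{0\}. \tag{3}
$$

We call these the *output channels* and the *message channels*. Let $r_i(t)$ consist of $z_i(t)$ and the signals (3), and let $r_{i,t}$ be its history over a fixed finite window ending at $t$. The admissible control laws are

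$$
u_i(t)=K_i(r_{i,t}),\qquad \dot z_i(t)=L_i(r_{i,t}), \tag{4}
$$

where $K_i,L_i$ are locally Lipschitz in the supremum norm. The law is *linear* if these maps are linear.

The delays are not known exactly. They have the form

$$
\sigma_{ij}=\sigma_{ij}^0+\alpha_{ij}^T\theta,\qquad \tau_{ij}=\tau_{ij}^0+\beta_{ij}^T\theta, \tag{5}
$$

where $\theta\in\mathbb R^\rho$ is constant and unknown. The known vectors $\alpha_{ij},\beta_{ij}$ are called *labels*. They record how the delays are related. Known delays, one common delay, symmetric delays and independent delays are all covered by (5).

Without delays, cooperative output regulation has been solved by distributed observers [1] and by distributed internal models [2], [3]. Lu and Huang [4] extended the second approach to input and communication delays, for nominally identical followers without exponentially unstable modes. In their model a follower's own output has exactly the same delay as the outputs of its neighbors. Differences of received outputs then vanish whenever the tracking errors do.

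If the delays do not match, this property is lost, and exact tracking has required further information. The designs in [5], [6] use the values of the delays, [7] uses time-stamped data, and [8] assumes that each delay attains a known lower bound. Other works restrict the reference to a constant [9] or accept a lag between agents [10]. Recently, Barkai and Morărescu [11] showed that arbitrarily small transmission delays destroy synchronization to a prescribed periodic trajectory under diffusive coupling. They concluded that such protocols need structural modification.

This leaves open whether *any* modification can restore exact regulation. We answer that question for the class (4), under the standard assumptions of Section 2.

* For small $\theta$, Theorems 4.1 and 4.2 characterize solvability by linear laws, for every digraph, every structure (5) and every leader. For an oscillating leader the condition is arithmetic.
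* For small $\theta$, uncertain input delays and a nonconstant leader, Theorem 4.3 characterizes solvability by nonlinear laws. These are strictly more powerful, although the plant is linear.
* For an oscillating leader, a common edge delay and undelayed own outputs, Theorem 4.4 gives the exact delay margin of linear laws. On a connected undirected network with one follower linked to the leader, it is $2\pi/\omega$ if there is an odd cycle and zero otherwise.

Technically, the closest works are [4] and [12]. We take the problem formulation and the use of a virtual regulated output from [3], [4]. Francis and Wonham [12] showed that structurally stable regulation requires the error to be readable from the measurements, and Lemma 4.2 is a counterpart of this for the structured uncertainty (5). The time-shift argument in Theorem 4.3 and the use of round trips come from clock synchronization [13], [14]. The bound $2\pi/\omega$ is known for a single loop with poles at $\pm\mathrm i\omega$ [15]. To our knowledge, the arithmetic obstruction and its sharpness are new.

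Section 2 states the problem, and Section 3 constructs the control laws. Section 4 contains the theorems, Section 5 gives examples, and Section 6 concludes.

**Notation.** $\operatorname{spec}(S)$ is the spectrum of $S$, $\mathbf 1$ is the vector of $N$ ones, and $\delta_{ij}$ is the Kronecker symbol. For a polynomial $\mu$, we write $f\equiv g\pmod\mu$ if $(f-g)/\mu$ is holomorphic at the roots of $\mu$. Stable means exponentially stable.

## 2 Problem formulation and preliminaries

Let $A_i,B_i,C_i,E_i,h_i$ be the nominal values of $\bar A_i,\bar B_i,\bar C_i,\bar E_i,\bar h_i$, and let the vector $w$ collect all deviations from them. We take $h_i>0$. Nominal channel delays are nonnegative, and they are positive when the label is nonzero.

**Definition 2.1.** A law (4) *solves the problem* if the closed-loop system has the following properties.

**Property 2.1.** For $(w,\theta)=0$ and $v=0$, the origin is stable.

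**Property 2.2.** For every $(w,\theta)$ in some neighborhood of $0$, every continuous initial history and every $v(0)$, the solution exists for all $t\ge0$ and $e_i(t)\to0$ for all $i$.

**Remark 2.1.** A controller may contain a clock. Since initial states are arbitrary, different clocks are not synchronized.

**Assumption 2.1.** $\operatorname{spec}(S)$ lies on the imaginary axis, and $F\ne0$.

**Assumption 2.2.** Each $(A_i,B_i)$ is stabilizable and each $(C_i,A_i)$ is detectable.

**Assumption 2.3.** For all $i$ and all $\lambda\in\operatorname{spec}(S)$,

$$
\operatorname{rank}\begin{pmatrix}A_i-\lambda I&B_i\\ C_i&0\end{pmatrix}=n_i+p .
$$

**Remark 2.2.** These are the usual assumptions for a single delay-free plant. The followers may be different, exponentially unstable and nonminimum phase.

Let $\mu$ be the minimal polynomial of $S$, and let $\mu_0$ be the monic polynomial of least degree with $F\mu_0(S)=0$. Then $\mu_0$ divides $\mu$ and is the least common denominator of $F(sI-S)^{-1}$. The leader is *oscillating* if $\mu_0$ has a nonzero root. Otherwise $\mu_0=s^{k+1}$, and the leader is *polynomial of degree $k$*. It is *constant* if $\mu_0=s$.

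**Lemma 2.1.** *Consider a linear retarded system, forced by $v$, whose coefficients and delays depend continuously on a parameter. Suppose that it is stable at the parameter value $0$ and that Assumption 2.1 holds. Then, for all small parameter values:*

*(i) The system is stable. The inverse of its characteristic matrix $\Delta(s)$ is bounded on a half-plane $\operatorname{Re}s\ge-a$, with $a>0$ and the bound independent of the parameter.*

*(ii) All solutions approach a steady-state solution $Xv(t)$. A signal with transfer matrix $T(s)$ from $v$ tends to zero for all $v(0)$ if and only if $T(s)(sI-S)^{-1}$ is holomorphic on $\operatorname{spec}(S)$.*

*Proof.* Stability is equivalent to $\det\Delta(s)\ne0$ for $\operatorname{Re}s\ge0$ [16]. The matrix $sI-\Delta(s)$ is uniformly bounded on $\operatorname{Re}s\ge-1$. This gives the bound for large $|s|$, and compactness gives the rest of (i).

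For (ii), integration around $\operatorname{spec}(S)$ gives a particular solution of the form $Xv(t)$, in which the signal equals

$$
\frac1{2\pi\mathrm i}\oint e^{st}T(s)(sI-S)^{-1}v(0)\,ds .
$$

This is an exponential polynomial with imaginary exponents. It tends to zero exactly when all principal parts of $T(s)(sI-S)^{-1}v(0)$ on $\operatorname{spec}(S)$ vanish. $\square$

In particular, a stable scalar filter $f(s)$ driven by $y_0$ has steady-state output $-Ff(S)v$, which is zero if $f\equiv0\pmod{\mu_0}$.

**Lemma 2.2** (a special case of [17]). *A stabilizable and detectable finite-dimensional linear system with a known input delay can be stabilized by finite-dimensional linear dynamic output feedback.*

## 3 A general framework

A follower generally cannot measure its tracking error. We first describe which delayed copies of the outputs the network can deliver to it. By a *component* we mean a strongly connected component of the subgraph of followers. Let $\Gamma\subset\mathbb R^\rho$ be the additive group generated by all labels.

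**Definition 3.1.** A *signed walk* is a possibly empty sequence of consecutive steps between followers. Each step follows either any message channel forward, or a message channel inside a component backward. Its label is the sum of the labels of its forward steps minus those of its backward steps. Let $M(l,i)$ be the set of labels of signed walks from $l$ to $i$, and put

$$
D(j,i)=\bigcup_{l\ge1:\ j\in\mathcal N_l\cup\{l\}}\big(\alpha_{lj}+M(l,i)\big),\qquad j=0,\dots,N .
$$

The *balanced digraph* $\mathcal G_b$ has nodes $0,\dots,N$. For $i\ge1$ and $j\ne i$, it has the edge $(j,i)$ if and only if $D(j,i)\cap D(i,i)\ne\emptyset$.

The set $D(j,i)$ is nonempty exactly when $j=i$ or $\bar{\mathcal G}$ has a directed path from $j$ to $i$. For $j\ge1$ the same holds for $M(j,i)$. Concatenation gives

$$
M(j,l)+M(l,i)\subset M(j,i),\qquad D(j,l)+M(l,i)\subset D(j,i). \tag{6}
$$

A closed signed walk stays in one component and can be reversed, so $M(l,l)$ is a subgroup of $\Gamma$.

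**Remark 3.1.** $M(l,i)$ is a finite union of cosets. Each directed path from $l$ to $i$ contributes its label plus the sum of the groups $M(j,j)$ of its nodes. For integer labels, computing $\mathcal G_b$ therefore amounts to finitely many linear Diophantine systems.

**Definition 3.2.** A *comparison at follower $i$* is a finite list of triples $(j_\nu,d_\nu,c_\nu)$, with $d_\nu\in D(j_\nu,i)$ and $c_\nu\in\mathbb R$, such that

$$
\sum_{\nu:\,j_\nu=j}c_\nu=\delta_{ij}-\delta_{0j},\qquad j=0,\dots,N. \tag{7}
$$

Its *defect* is $\chi_i(s,\theta)=\sum_\nu c_\nu e^{-sd_\nu^T\theta}$. It has *order $k$* if

$$
\sum_\nu c_\nu(d_\nu^T\theta)^n=0\qquad\text{for all }\theta\text{ and }n=1,\dots,k .
$$

Since $\sum c_\nu=0$, order $k$ means that $\chi_i\equiv0\pmod{s^{k+1}}$ for all $\theta$.

The next lemma shows that backward steps can be realized causally on exosystem signals. Let $\Sigma$ consist of $\operatorname{spec}(S)$ and all eigenvalues of the $A_i$ with nonnegative real part.

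**Lemma 3.1.** *Let Assumption 2.1 hold and let $d\in D(j,i)$. There is a network of linear filters that uses only the channels (3), has input $y_j$ and an output at follower $i$, and is stable for small $\theta$. Its transfer matrix is $T(s,\theta)I_p$, where*

$$
T(s,\theta)\equiv T(s,0)\,e^{-sd^T\theta}\pmod\mu . \tag{8}
$$

*Moreover, $T(s,0)$ is a pure delay times a stable, strictly proper rational function with no zero in $\Sigma$.*

*Proof.* These properties are preserved by cascading, with labels adding, so it suffices to realize each step. For the output channel and for each forward step, the receiver *relays* the signal: it filters it by $1/(s+1)$ and keeps the result in its controller state.

Consider a backward step from $l$ to $l'$ along the channel $(l',l)$. A directed path from $l$ to $l'$ completes this channel to a cycle, with label $\gamma$ say. The path has label $\gamma-\beta_{ll'}$. It is therefore enough to realize the label $-\gamma$ at $l$ and then relay along the path.

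Relaying around the cycle has transfer function $Y(s,\theta)=Y(s,0)e^{-s\gamma^T\theta}$, and follower $l$ can simulate $Y(s,0)$ locally. By Hermite interpolation, choose a real, stable, strictly proper rational function $\Phi$ with no zero in $\Sigma$ and with $\Phi(s)Y(s,0)\equiv1\pmod\mu$. From its input $g$, follower $l$ generates

$$
o=\Phi(s)\big[g-(Y(s,\theta)-Y(s,0))\,o\big],
$$

which is the structure of a Smith predictor. At $\theta=0$ the return difference is $1$, so the loop is stable with transfer function $\Phi$. It remains stable for small $\theta$ by Lemma 2.1. Finally,

$$
1+\Phi(s)\big(Y(s,\theta)-Y(s,0)\big)\equiv e^{-s\gamma^T\theta}\pmod\mu ,
$$

so its transfer function is congruent to $\Phi(s)e^{s\gamma^T\theta}$. $\square$

Suppose now that each follower has a comparison. At follower $i$, let $T_\nu$ realize $d_\nu$, and define the *virtual regulated output*

$$
e_{vi}=\sum_\nu c_\nu o_\nu,\qquad o_\nu=T_\nu(s,\theta)\prod_{\nu'\ne\nu}T_{\nu'}(s,0)\;y_{j_\nu}. \tag{9}
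$$

The extra factors are known and are implemented locally. Put $\Omega_i(s)=\prod_\nu T_\nu(s,0)$ and write $e_{vi}=\sum_{j=0}^NH_{ij}(s,\theta)y_j$. By (7) and (8),

$$
H_{ij}(s,0)=(\delta_{ij}-\delta_{0j})\Omega_i(s),\qquad \sum_{j=0}^NH_{ij}(s,\theta)\equiv\Omega_i(s)\chi_i(s,\theta)\pmod\mu . \tag{10}
$$

The control law is completed by

$$
\dot\eta_i=G_1\eta_i+G_2e_{vi},\qquad u_i=\hat K_i(s)\operatorname{col}(\eta_i,e_{vi}). \tag{11}
$$

Here $(G_1,G_2)$ is the minimal $p$-copy internal model of $S$, taken as the controllable companion realization of $\mu(d/dt)\eta_i^1=e_{vi}$ with $\eta_i^1\in\mathbb R^p$.

**Lemma 3.2.** *Under Assumptions 2.1–2.3, there are finite-dimensional compensators $\hat K_i$ such that the law (9), (11) has Property 2.1. For every small $(w,\theta)$ at which $\chi_i(\cdot,\theta)\equiv0\pmod{\mu_0}$ for all $i$, the steady state satisfies $e_{vi}=0$ and $e_i=0$ for all $i$.*

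*Proof.* At $\theta=0$ the filters are stable and $e_{vi}=\Omega_i(s)e_i$. By a Schur complement, it suffices to stabilize, for each $i$, the cascade of the nominal plant, $\Omega_i$ and the internal model. Move the delay of $\Omega_i$ to the plant input, which does not change the characteristic function. Let $\hat\Omega_i$ be the remaining rational factor.

After the stable filter states are eliminated, stabilizability requires

$$
\begin{pmatrix}sI-A_i&0&B_i\\-\hat\Omega_i(s)G_2C_i&sI-G_1&0\end{pmatrix}
$$

to have full row rank for $\operatorname{Re}s\ge0$. Off $\operatorname{spec}(S)$ this follows from Assumption 2.2. On $\operatorname{spec}(S)$, a left null vector $(a,b)$ satisfies $a=0$ and $bG_2=0$, by Assumption 2.3 and $\hat\Omega_i(s)\ne0$. Since also $b(sI-G_1)=0$, controllability gives $b=0$. The cascade is detectable from $(\eta_i,e_{vi})$ because $(C_i,A_i)$ is detectable and $\hat\Omega_i$ has no zero in $\Sigma$. Lemma 2.2 now supplies $\hat K_i$.

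For small $(w,\theta)$, the steady state has $\eta_i^1=Z_iv$ for some $Z_i$, so $e_{vi}=Z_i\mu(S)v=0$. On the other hand,

$$
e_{vi}=\sum_{j=1}^NH_{ij}e_j+\Big(\sum_{j=0}^NH_{ij}\Big)y_0 .
$$

The last term vanishes in steady state by (10) and the hypothesis. For small $\theta$, the matrix $(H_{ij})_{i,j\ge1}$ is invertible on $\operatorname{spec}(S)$, since it is close to $\operatorname{diag}(\Omega_i)$ there. Lemma 2.1(ii) then gives $e_j=0$ in steady state. $\square$

**Remark 3.2.** Lemma 3.2 concerns one particular architecture. The main task is to show that no other linear law can do better, even if it sends signals through the plants.

## 4 Main result

Fix a root $\lambda$ of $\mu_0$. For $X\subset\Gamma$, let $\mathcal P(X)$ be the set of finite sums $\sum_{d\in X}a_d(s)e^{-sd^T\theta}$, with each $a_d$ holomorphic near $\lambda$. Let $\mathcal R(X)$ be the set of finite sums of fractions $P/Q$ with

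$$
P\in\mathcal P(\gamma+\Lambda),\qquad Q\in\mathcal P(\Lambda),\qquad Q(\lambda,0)\ne0,
$$

where $\Lambda$ is a subgroup of $\Gamma$ and $\gamma+\Lambda\subset X$. The coset may vary from one fraction to another, and $\mathcal R(\emptyset)=\{0\}$. A sum of cosets is a coset, so $\mathcal R(X)\mathcal R(X')\subset\mathcal R(X+X')$.

**Lemma 4.1.** *Let $\Delta(s,\theta)$ be a square block matrix indexed by the followers, with $\det\Delta(\lambda,0)\ne0$. Suppose that $\Delta_{ii}$ has entries in $\mathcal P(\{0\})$, that $\Delta_{ij}$ has entries in $\mathcal P(\{\beta_{ij}\})$ for $j\in\mathcal N_i\setminus\{0\}$, and that all other blocks vanish. Then $(\Delta^{-1})_{il}$ has entries in $\mathcal R(M(l,i))$.*

*Proof.* The matrix is block triangular with respect to the components. Let $\Delta_{\mathcal K}$ be the diagonal block of a component $\mathcal K$. Fix $l_0\in\mathcal K$, put $\Lambda=M(l_0,l_0)$, and choose $\gamma_l\in M(l_0,l)$ for $l\in\mathcal K$. Let $U=\operatorname{diag}(e^{-s\gamma_l^T\theta}I)$.

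Since $\gamma_j+\beta_{ij}-\gamma_i\in\Lambda$, the entries of $U^{-1}\Delta_{\mathcal K}U$ lie in $\mathcal P(\Lambda)$. By Cramer's rule, $(\Delta_{\mathcal K}^{-1})_{il}$ has entries in $\mathcal R(\gamma_i-\gamma_l+\Lambda)$, and this coset lies in $M(l,i)$.

Each block of $\Delta^{-1}$ is a finite sum of products

$$
\pm\,\Delta_{\mathcal K_n}^{-1}\Delta_{\mathcal K_n\mathcal K_{n-1}}\Delta_{\mathcal K_{n-1}}^{-1}\cdots\Delta_{\mathcal K_2\mathcal K_1}\Delta_{\mathcal K_1}^{-1} \tag{12}
$$

over chains of distinct components. The claim follows from (6). $\square$

**Lemma 4.2.** *Let Assumptions 2.1 and 2.3 hold, and suppose that a linear law solves the problem. Let $\lambda$ be a root of $\mu_0$ of multiplicity $m$. For each follower $i$ there are $f_j\in\mathcal R(D(j,i))$, $j=0,\dots,N$, such that, for all small $\theta$,*

$$
\sum_{j=0}^Nf_j(s,\theta)\equiv0\pmod{(s-\lambda)^m},\qquad f_j(\lambda,0)=\delta_{ij}-\delta_{0j}. \tag{13}
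$$

*Proof.* All congruences in this proof are modulo $(s-\lambda)^m$. Keep the plant data nominal except for $\bar E=\operatorname{col}(\bar E_i)$. With $\xi=\operatorname{col}(x_1,z_1,\dots,x_N,z_N)$ and $y=\operatorname{col}(y_1,\dots,y_N)$, the closed loop in the frequency domain is

$$
\Delta_0\xi=\mathcal By+\mathcal B_0y_0+J\bar Ev,\qquad y=\mathcal C\xi .
$$

Here $J$ embeds $\operatorname{col}(x_i)$ into $\xi$. The message channels enter $\Delta_0(s,\theta)$, and the output channels enter $\mathcal B(s,\theta)$ and $\mathcal B_0(s,\theta)$. Put $A=\operatorname{diag}(A_i)$ and $C=\operatorname{diag}(C_i)$. Then $\Delta_0J=J(sI-A)$ and $\mathcal CJ=C$. The characteristic matrix is $\Delta=\Delta_0-\mathcal B\mathcal C$. Let $R=\mathcal C\Delta^{-1}$.

*Step 1: consequences of regulation.* Fix a small $\theta$. By Lemma 2.1,

$$
\big[RJ\bar E-(R\mathcal B_0-\mathbf 1\otimes I_p)F\big](sI-S)^{-1}
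$$

is holomorphic at $\lambda$ for all $\bar E$ in an open set. The expression is affine in $\bar E$, so this holds for every $\bar E$.

Some column of $F(sI-S)^{-1}$ equals $(s-\lambda)^{-m}c(s)$, with $c$ holomorphic at $\lambda$ and $c(\lambda)\ne0$. In particular, some entry of $(sI-S)^{-1}$ has a pole of order at least $m$. Taking first $\bar E=0$, and then matrices $\bar E$ with one nonzero entry, we obtain

$$
R\mathcal B_0c\equiv\mathbf 1\otimes c,\qquad RJ\equiv0 . \tag{14}
$$

Next, $C=R\Delta J=RJ(sI-A)-R\mathcal BC$. By Assumption 2.3, $C$ has full row rank. Hence

$$
R\mathcal B\equiv-I,\qquad R\big[\mathcal B(\mathbf 1\otimes c)+\mathcal B_0c\big]\equiv0 . \tag{15}
$$

*Step 2: removing the output labels from the feedback loops.* Form $\mathcal B^*$ from $\mathcal B$ by replacing each $\alpha_{ll}$ with $0$ and each $\alpha_{lj}$, $j\ne l$, with $\beta_{lj}$. The matrix $\Delta^*=\Delta_0-\mathcal B^*\mathcal C$ agrees with $\Delta$ at $\theta=0$ and satisfies the hypotheses of Lemma 4.1. Let $R^*=\mathcal C(\Delta^*)^{-1}$. From $\Delta^*=\Delta+(\mathcal B-\mathcal B^*)\mathcal C$ we get

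$$
R^*=\big[I-R^*(\mathcal B-\mathcal B^*)\big]R .
$$

The second congruence in (15) therefore also holds with $R^*$ in place of $R$.

*Step 3: the functions $f_j$.* Let $V_0,\dots,V_N$ be the $p\times p$ blocks in block row $i$ of $-R^*(\mathcal B_0\ \ \mathcal B)$. By Lemma 4.1, $V_j$ has entries in $\mathcal R(D(j,i))$. Choose a constant row $b$ with $bc(\lambda)=1$, and set $f_j=bV_jc/(bc)$. Step 2 gives the congruence in (13). Since $R^*=R$ at $\theta=0$, the values $f_j(\lambda,0)$ follow from (14) and (15). $\square$

We can now treat linear laws.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, let the leader be oscillating. The problem is solvable by a linear law if and only if the balanced digraph $\mathcal G_b$ has a spanning tree rooted at $0$.*

*Proof.* (If part.) Let $0=j_0,j_1,\dots,j_n=i$ be a path in $\mathcal G_b$. For $a=1,\dots,n$, choose

$$
d_a\in D(j_{a-1},j_a)\cap D(j_a,j_a),\qquad \gamma_a\in M(j_a,i).
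$$

The last set is nonempty because each edge of $\mathcal G_b$ gives a directed path in $\bar{\mathcal G}$. By (6), the triples $(j_a,d_a+\gamma_a,1)$ and $(j_{a-1},d_a+\gamma_a,-1)$ form a comparison at $i$. Its defect is identically zero, so Lemma 3.2 applies.

(Only if part.) Suppose that the set $\mathcal U$ of followers not reachable from $0$ in $\mathcal G_b$ is nonempty. The components are partially ordered by reachability. We can therefore choose $i\in\mathcal U$ such that every $j\in\mathcal U$ with $D(j,i)\ne\emptyset$ lies in the component of $i$. Then

$$
D(j,i)\cap D(j',i)=\emptyset\qquad\text{for }j\in\mathcal U,\ j'\notin\mathcal U. \tag{16}
$$

Indeed, if $d$ were a common element, we could choose $\gamma\in M(i,j)$. Then $d+\gamma\in D(j,j)\cap D(j',j)$, so $(j',j)$ would be an edge of $\mathcal G_b$, contrary to $j\in\mathcal U$.

Apply Lemma 4.2 at a root $\lambda\ne0$. The functions $e^{-\lambda d^T\theta}$, $d\in\Gamma$, are linearly independent on every open set of $\theta$. They thus span a copy of the group algebra $\mathbb C[\Gamma]$. Each $f_j(\lambda,\cdot)$ lies in its field of fractions, and the sum of these elements is zero.

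The group $\Gamma$ is finitely generated and torsion-free, so it has a lexicographic total order. The formal series with well-ordered support in a totally ordered abelian group form a field [18]. Expand each $f_j(\lambda,\cdot)$ in this field. The series supported in a subgroup $\Lambda$ form a subfield, so each fraction $P/Q$ in the definition of $\mathcal R$ is supported in $\gamma+\Lambda$. Hence $f_j(\lambda,\cdot)$ is supported in $D(j,i)$.

By (16), the sums $\sum_{j\in\mathcal U}f_j(\lambda,\cdot)$ and $\sum_{j\notin\mathcal U}f_j(\lambda,\cdot)$ have disjoint supports. They add up to zero, so both vanish identically. But the first equals $1$ at $\theta=0$, by (13). This is a contradiction. $\square$

**Theorem 4.2.** *Under Assumptions 2.1–2.3, let the leader be polynomial of degree $k$. The problem is solvable by a linear law if and only if every follower has a comparison of order $k$.*

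*Proof.* The if part is Lemma 3.2. For the converse, apply Lemma 4.2 with $\lambda=0$ and $m=k+1$.

For a denominator $Q\in\mathcal P(\Lambda)$, the value $q=Q(0,\theta)$ is nonzero and independent of $\theta$. Thus $Q_1=1-Q/q\in\mathcal P(\Lambda)$ vanishes at $s=0$, and $1/Q\equiv q^{-1}\sum_{n=0}^kQ_1^n\pmod{s^{k+1}}$. It follows that each $f_j$ is congruent to a finite sum

$$
\sum_{d\in D(j,i)}a_{j,d}(s)e^{-sd^T\theta}.
$$

Add these sums over $j$. For $n\le k$, the coefficient of $s^n$ is a polynomial in $\theta$, and it vanishes by (13). Its homogeneous part of degree $n$ is $\sum_{j,d}a_{j,d}(0)(-d^T\theta)^n/n!$. Also, $\sum_da_{j,d}(0)=\delta_{ij}-\delta_{0j}$. Hence the triples $(j,d,\operatorname{Re}a_{j,d}(0))$ form a comparison of order $k$. $\square$

To treat nonlinear laws, we need one more lemma.

**Lemma 4.3.** *Fix a square matrix $S_0$ and finitely many real numbers $c_\nu$ with $\sum c_\nu=0$. For $\delta>0$, let*

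$$
\mathcal Z_\delta=\Big\{(e^{-S_0a_\nu}\vartheta)_\nu:\ \vartheta\text{ arbitrary},\ a_1=0,\ |a_\nu|\le\delta,\ \sum c_\nu a_\nu=0\Big\}.
$$

*As $\delta\to0$, the restriction of $(\vartheta_\nu)_\nu\mapsto\sum c_\nu\vartheta_\nu$ to $\mathcal Z_\delta$ has Lipschitz constant $O(\delta)$.*

*Proof.* Take $\delta$ so small that $\|e^{-S_0a}-I\|\le1/2$ for $|a|\le\delta$. Consider two points of $\mathcal Z_\delta$, with parameters $(a,\vartheta)$ and $(a',\vartheta')$, whose corresponding entries differ by at most $\varepsilon$ in norm. Then $|\vartheta-\vartheta'|\le\varepsilon$, and

$$
\tfrac12|a_\nu-a'_\nu|\,|S_0\vartheta|\le\big|(e^{-S_0a_\nu}-e^{-S_0a_\nu'})\vartheta\big|\le3\varepsilon .
$$

On $\mathcal Z_\delta$ the map equals $\sum c_\nu\Theta(a_\nu)\vartheta$, where $\Theta(a)=e^{-S_0a}-I+aS_0$. We have $\Theta(a)=O(\delta^2)$ and $\Theta'(a)=(I-e^{-S_0a})S_0$. The two values therefore differ by at most

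$$
O(\delta^2)\varepsilon+O(\delta)\sum_\nu|a_\nu-a'_\nu|\,|S_0\vartheta|=O(\delta)\varepsilon .\qquad\square
$$

**Theorem 4.3.** *Under Assumptions 2.1–2.3, let the leader be nonconstant. The problem, in which the input delays are uncertain, is solvable by a law (4) if and only if every follower has a comparison of order one. In that case each controller can be chosen linear except for one static, globally Lipschitz map.*

*Proof.* (If part.) Start from the law of Lemma 3.2. Write $y_0=F_0v^0$ and $\dot v^0=S_0v^0$, where $(F_0,S_0)$ is the observable part of the leader. Choose $L_0$ such that $S_0-L_0F_0$ is Hurwitz. For each signal $o_\nu$ in (9), follower $i$ runs the observer

$$
\dot\vartheta_\nu=(S_0-L_0F_0)\vartheta_\nu+L_0o_\nu .
$$

A real Lipschitz function on a subset extends to the whole space with the same constant [19]. By Lemma 4.3, there is thus a map $\Psi_i$ with global Lipschitz constant $O(\delta)$ that equals $F_0\sum c_\nu\vartheta_\nu$ on $\mathcal Z_\delta$. In (11), replace $e_{vi}$ by $e_{vi}-\Psi_i((\vartheta_\nu)_\nu)$.

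We first exhibit a solution with zero error. Take the trajectories of the plants and of (11) from the steady state of the linear law at $(w,0)$. The defects vanish at $\theta=0$, so on these trajectories $y_j=y_0$ for all $j$ and the input of (11) is zero. Drive the filters at the actual $\theta$, and the observers, by these outputs in steady state. By (8),

$$
\vartheta_\nu=e^{-S_0d_\nu^T\theta}\,\Omega_i(S_0)v^0,\qquad o_\nu=F_0\vartheta_\nu .
$$

The comparison has order one. Hence, for small $\theta$, this tuple lies in $\mathcal Z_\delta$, with $a_\nu=(d_\nu-d_1)^T\theta$. Thus $e_{vi}-\Psi_i=0$, and the trajectories together solve the nonlinear closed loop. For $v=0$ this solution is the origin.

All solutions exist globally, because the equations are globally Lipschitz. The difference between any solution and the one above obeys the stable linear equations, including the observers, with an extra input. That input is bounded by $O(\delta)$ times the difference of the observer states. By Lemma 2.1(i), the linear part has finite gain in $L^2$ with weight $e^{at}$, uniformly for small $(w,\theta)$.

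Choose $\delta$ so that the loop gain is less than one, and then restrict $\theta$ so that $|a_\nu|\le\delta$. By the small-gain theorem, the weighted difference and its derivative have $L^2$ norms bounded by a constant times the initial difference. The difference therefore decays exponentially, which gives both properties.

(Only if part.) Let $\epsilon_0,\dots,\epsilon_N$ be the standard basis of $\mathbb R^{N+1}$. A comparison of order one at $i$ exists exactly when $(\epsilon_i-\epsilon_0,0)$ is in the span of the vectors $(\epsilon_j,d)$ with $d\in D(j,i)$. If none exists, there are $\psi\in\mathbb R^{N+1}$ and $\theta\in\mathbb R^\rho$ such that

$$
\psi_i\ne\psi_0,\qquad \psi_j+d^T\theta=0\quad\text{for all }j\text{ and all }d\in D(j,i).
$$

Let $\mathcal A$ be the set of followers $l$ with $M(l,i)\ne\emptyset$. These receive nothing from followers outside $\mathcal A$. For $l\in\mathcal A$ and $\gamma\in M(l,i)$, put $\varphi_l=-\gamma^T\theta$. This is independent of $\gamma$, because $\alpha_{ll}+\gamma\in D(l,i)$. The channels into $l\in\mathcal A$ then satisfy

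$$
\alpha_{lj}^T\theta=\varphi_l-\psi_j,\qquad\beta_{lj}^T\theta=\varphi_l-\varphi_j . \tag{17}
$$

Subtract $\psi_0$ from all the $\psi_j$ and $\varphi_l$. This preserves (17) and gives $\psi_0=0\ne\psi_i$. We may also scale $(\psi,\varphi,\theta)$ by any small positive factor.

Suppose that a law solves the problem. Take a nominal solution with $y_0$ nonconstant. For large $t_0$ and $l\in\mathcal A$, define

$$
\tilde x_l(t)=x_l(t+t_0-\psi_l),\qquad\tilde z_l(t)=z_l(t+t_0-\varphi_l),\qquad\tilde v(t)=v(t+t_0).
$$

By (17), at the parameter $\theta$ controller $l$ sees $\tilde r_l(t)=r_l(t+t_0-\varphi_l)$. The shifted functions therefore solve the equations of $\mathcal A$ with this $\theta$ and with

$$
\bar h_l=h_l+\psi_l-\varphi_l,\qquad\bar E_l=E_le^{-S\psi_l}.
$$

By uniqueness, they are part of a closed-loop solution, and Property 2.2 applies when the scale is small. Thus both $y_i(t)-y_0(t)$ and $y_i(t-\psi_i)-y_0(t)$ tend to zero. So does $y_0(t-\psi_i)-y_0(t)$, which is an exponential polynomial with imaginary exponents and hence vanishes identically. This holds at every small scale, so $y_0$ is constant, a contradiction. $\square$

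We finally allow large uncertainty, in the case of a common delay:

$$
\sigma_{ii}=0,\qquad\text{all other channel delays equal }\tau\in[\tau_1,\tau_2],\qquad0\le\tau_1<\tau_2. \tag{18}
$$

A law *solves the problem on $[\tau_1,\tau_2]$* if, for each $\tau$ in this interval, the closed loop is stable at $w=0$ and all errors tend to zero for all small $w$ and all initial conditions.

The *period* of a component with at least two nodes is the greatest common divisor of its directed cycle lengths. Every sufficiently large multiple of the period is the length of a closed directed walk through any given node of that component.

For follower $i$, consider the components $\mathcal K$ with at least two nodes such that some directed walk from $0$ to $i$ meets $\mathcal K$ and has length divisible by the period of $\mathcal K$. Let $\kappa_i$ be the least period of such a component, with $\kappa_i=\infty$ if there is none. Put $\kappa=\max_i\kappa_i$.

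**Theorem 4.4.** *Under Assumptions 2.1–2.3 and (18), let the leader be oscillating, and let $\omega$ be the largest modulus of a root of $\mu_0$. A linear law solving the problem on $[\tau_1,\tau_2]$ exists if and only if*

$$
\kappa\,\omega\,(\tau_2-\tau_1)<2\pi .
$$

*Proof.* (If part.) Fix $i$. Choose a directed walk of length $a\kappa_i$ from $0$ to $i$ through a node $l$ of a component of period $\kappa_i$. Put

$$
X=X(s,\tau)=\Big(\frac{e^{-s\tau}}{s+1}\Big)^{\kappa_i}.
$$

Relaying along the walk has transfer function $X^a$. By using closed walks, node $l$ can apply $X^n$ for every $n$ at least some $n_0\ge1$.

Let $\mu_0$ have $n_1$ distinct roots $\lambda$, with multiplicities $m_\lambda$. For each root, the set $\{X(\lambda,\tau):\tau\in[\tau_1,\tau_2]\}$ is a point or a proper arc of a circle centered at $0$. It avoids $0$ and has connected complement. Runge's theorem, applied to $X^{-a-n_0}$, gives a polynomial $q_\lambda$ divisible by $X^{n_0}$ such that

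$$
|1-X^aq_\lambda(X)|<\frac1{8n_1}
$$

on this set. Choose conjugate polynomials for conjugate roots, and $q_0=X^{n_0}$ if $0$ is a root. For $\varepsilon>0$, define

$$
\Phi_\lambda=1-\Big(\frac{s-\lambda}{s-\lambda+\varepsilon}\Big)^{m_\lambda},\qquad\Phi=1-\prod_\lambda(1-\Phi_\lambda),\qquad Q=\sum_\lambda\Phi_\lambda(s)\,q_\lambda(X).
$$

On $\operatorname{Re}s\ge0$ we have $|X|\le1$ and $|\Phi_\lambda|\le2$. As $\varepsilon\to0$, $\Phi_\lambda$ tends to zero uniformly outside any neighborhood of $\lambda$ in this half-plane. Hence $\Phi-\sum\Phi_\lambda\to0$ uniformly. For small $\varepsilon$, the function

$$
\Phi-X^aQ=\Big(\Phi-\sum_\lambda\Phi_\lambda\Big)+\sum_\lambda\Phi_\lambda\big(1-X^aq_\lambda(X)\big)
$$

therefore has modulus at most $1/2$, for all $\operatorname{Re}s\ge0$ and all $\tau\in[\tau_1,\tau_2]$.

Insert at $l$ the filter $g\mapsto o$ given by $g'=g+(\Phi-X^aQ)g'$ and $o=Qg'$. It consists of real stable rational filters and closed walks, and it is stable on the whole interval. The signal $\hat y_i$ delivered to $i$ has transfer function

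$$
\frac{X^aQ}{1-\Phi+X^aQ}\equiv1\pmod{\mu_0}
$$

from $y_0$, so $\hat y_i=y_0$ in steady state. Now use (11) with $e_{vi}=y_i-\hat y_i$, designed as in Lemma 3.2 with $\Omega_i=1$. The closed loop is a stable cascade, and $e_i=e_{vi}=0$ in steady state.

(Only if part.) Use the notation of Lemma 4.2 with $\lambda=\mathrm i\omega$, and write $\zeta$ for $e^{-s\tau}$. In $\Delta(s,\zeta)$, the diagonal follower blocks are independent of $\zeta$. The other blocks, and $\mathcal B_0$, are proportional to $\zeta$. The derivation of (14) applies at each $\tau\in[\tau_1,\tau_2]$. Hence, for each $i$, the rational function

$$
f(\zeta)=b\,\big[\mathcal C\Delta(\lambda,\zeta)^{-1}\mathcal B_0(\lambda,\zeta)\big]_i\,c(\lambda)
$$

equals $1$ on an arc, and therefore identically.

Let $\mathcal K$ be a component of period $\kappa_{\mathcal K}$. Conjugating by powers of $\zeta$, as in Lemma 4.1, shows that $\det\Delta_{\mathcal K}$ is a polynomial in $\zeta^{\kappa_{\mathcal K}}$. It also shows that, in the Laurent series of $(\Delta_{\mathcal K}^{-1})_{jl}$ at $\zeta=0$, every exponent is congruent modulo $\kappa_{\mathcal K}$ to the length of a directed path from $l$ to $j$. For a one-node component, $\Delta_{\mathcal K}^{-1}$ does not depend on $\zeta$.

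Call a component *good* if it has at least two nodes and $\kappa_{\mathcal K}\omega(\tau_2-\tau_1)<2\pi$. We claim that $\Delta_{\mathcal K}(\lambda,\zeta)^{-1}$ is holomorphic at $\zeta=0$ whenever $\mathcal K$ is not good. This is clear for one node. Otherwise, for every $\omega'\ge\omega$, the numbers $e^{-\mathrm i\omega'\kappa_{\mathcal K}\tau}$ cover the unit circle. Stability then gives

$$
\det\Delta_{\mathcal K}(\mathrm i\omega',\zeta)\ne0\qquad\text{for }|\zeta|=1,\ \omega'\ge\omega .
$$

For large $\omega'$ there are no zeros in $|\zeta|\le1$, since $\mathrm i\omega'I-\Delta_{\mathcal K}$ is uniformly bounded there. By the argument principle, there are none at $\omega'=\omega$ either. This proves the claim.

Expand $f$ into scalar products by (12). Some product has a nonzero constant Laurent coefficient. It contains the factor $\zeta$ from $\mathcal B_0$, so by the claim it involves a good component $\mathcal K_0$. Counting exponents gives a directed path from $0$ to $i$ through $\mathcal K_0$, of length $n$, with

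$$
n+\sum_{\mathcal K}n_{\mathcal K}\kappa_{\mathcal K}=0 .
$$

Here the $n_{\mathcal K}$ are integers, and the sum runs over the components on the path with at least two nodes. Add a large multiple of $\kappa_{\mathcal K_0}$ to each $n_{\mathcal K}$, and insert closed walks of the resulting lengths $n_{\mathcal K}\kappa_{\mathcal K}$. The new walk has length divisible by $\kappa_{\mathcal K_0}$. Hence $\kappa_i\le\kappa_{\mathcal K_0}$, and $\kappa_i\omega(\tau_2-\tau_1)<2\pi$ for every $i$. $\square$

**Corollary 4.1.** *In Theorem 4.4, let the follower graph be undirected and connected, with exactly one follower linked to the leader. If the follower graph is not bipartite, a linear solution exists exactly when $\tau_2-\tau_1<2\pi/\omega$. If it is bipartite, there is none on any interval of positive length.*

*Proof.* In the first case the period is $1$, so $\kappa=1$. In the second, the period is $2$ or $N=1$, and every walk from $0$ to the linked follower has odd length. Thus $\kappa=\infty$. $\square$

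**Remark 4.1.** In the model of [4], with $\tau_{com}$ regarded as uncertain, all output channels have one label and all message channels have label zero. Then $\mathcal G_b$ is the transitive closure of $\bar{\mathcal G}$. Theorems 4.1 and 4.2 reduce to the spanning tree condition of [4], now for heterogeneous and possibly unstable followers. The controllers of [4] are simpler, since they use identical gains and only relative measurements. Ours depend on the digraph and use the signals (3) separately.

## 5 Example

The conclusions below hold for all followers and leaders satisfying Assumptions 2.1–2.3. Own outputs are undelayed throughout.

**(1) A common delay.** Let four followers form the undirected ring $1,2,3,4$, with the leader linked to follower $1$. Let $y_0$ be a sinusoid of frequency $\omega$. By Corollary 4.1, no linear law of any order tolerates an interval of delays.

Adding the chord $\{1,3\}$ raises the margin to $2\pi/\omega$. Follower $1$ can now compare the walks $0\to1\to2\to1$ and $1\to2\to3\to1$. This gives a filtered copy of $e_1(t-3\tau)$, whatever $\tau$ is. Every other follower $i$ compares $0\to1\to i$ with $i\to1\to i$.

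If, instead of adding the chord, we link the leader to follower $2$ as well, then $\kappa=2$ and the margin is $\pi/\omega$.

**(2) Symmetric delays.** Let the follower graph be undirected and connected, and let at least one follower be linked to the leader. The leader's channels have known delays. All channels on an undirected edge share one delay, and the delays of different edges are independently uncertain.

A label then has one integer coordinate per edge. For a signed walk, the parity of this coordinate is the parity of the number of crossings of that edge. Hence $M(j,i)\cap M(i,i)=\emptyset$ for $j\ne i$. By Theorem 4.1, a linear law can track an oscillating leader if and only if every follower is linked directly to the leader.

On the other hand, let $\gamma$ be the label of a path from a linked follower to $i$. Going back and forth gives $\gamma,3\gamma,\dots,(2k+1)\gamma\in D(0,i)$, while $0\in D(i,i)$. Lagrange extrapolation from $1,3,\dots,2k+1$ to $0$ yields a comparison of order $k$. For small uncertainty, linear laws therefore track every polynomial leader, and nonlinear laws track every leader.

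**(3) Proportional delays.** Let followers $1,\dots,n$ be linked to the leader with known delays. Let follower $n+1$ receive from each $j\in\{1,\dots,n\}$ over channels with scalar label $j$, and let there be no other edges. This models known distances and an uncertain propagation speed.

A comparison of order $k$ at $n+1$ expresses $P(0)$ linearly through $P(1),\dots,P(n)$ for all polynomials $P$ of degree at most $k$. It exists exactly when $k\le n-1$. Thus the conditions of Theorem 4.2 are different for every degree.

## 6 Conclusion

For linear followers satisfying the standard regulator assumptions, we have characterized when cooperative output regulation can withstand small structured uncertainty in constant communication delays. Linear laws need an arithmetic condition for oscillating leaders and a moment condition for polynomial ones. With uncertain input delays and a nonconstant leader, nonlinear laws need exactly the first moment condition. For a common edge delay, undelayed own outputs and an oscillating leader, the delay margin of linear laws is $2\pi/(\kappa\omega)$. The constructions use knowledge of the digraph and do not limit the message dimension. Time-varying delays, and exact margins for several unknown parameters, are not covered.
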